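# Learning Average-Reward Mean-Field Equilibria on Arbitrarily Large Spaces: Minimax Rates and the Cost of Hidden Regeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entropy-regularized mean-field games under the average-reward criterion, in the regime where a minorization condition and a high temperature make the mean-field operator a contraction. We ask how many simulator calls are needed to learn the equilibrium to accuracy $\eta$ if the bound may not depend on the numbers of states and actions. Suppose the model has an $\alpha$-Hölder derivative in the population. For $\alpha\ge1/2$, which includes pairwise interactions, the answer is $\eta^{-2}\log^2(1/\eta)$ up to powers of $\log\log(1/\eta)$. For $0<\alpha<1/2$ it is $\Theta(\eta^{-1/\alpha})$. Under Lipschitz continuity alone it is infinite. The squared logarithm is necessary even when the minorizing measure is known, but it disappears if the simulator reports which transitions were drawn from that measure. In this sense a minorization condition is strictly weaker than a discount factor.

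**MSC2020 subject classification:** 91A16, 90C40, 65C05, 68Q25

## 1. Introduction

A mean-field game [14, 20] replaces a large population by one agent and a distribution of states. A stationary equilibrium is a distribution that stays fixed when every agent responds optimally to it. Akbaş, Saldı, Anahtarci and Kariksiz [1] studied such games with an entropy-regularized average reward. They showed that, under a minorization condition and above an explicit temperature, the equilibrium is the fixed point of a contraction and can be learned from a simulator. The minorization mass plays the part of a discount factor in their analysis, and their algorithm never uses the minorizing measure.

The contraction modulus in [1] does not depend on the sizes of the state space $S$ and the action space $A$. The algorithm, however, visits every state-action pair, and its guarantee uses on the order of $|S||A|(|S|+\log|A|)\eta^{-2}$ calls. We ask whether the cost of learning can be dimension-free as well, and whether minorization still works like discounting when the learner cannot expect to see any state twice. The first answer is yes, given some smoothness. The second is no.

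### 1.1 Background and related work

**Learning equilibria and average-reward problems.** Simulator-based fixed-point iterations for mean-field games appear in [2, 13], and regularization is used to obtain a contraction in [1, 2, 5]. For a single uniformly ergodic Markov decision process (MDP), the tabular sample complexity is known up to logarithms [25]. The reduction from average reward to discounting by subtracting a minorizing measure goes back to Ross [24].

**Planning without dependence on the state space.** Sparse sampling [19] estimates a discounted value at quasi-polynomial cost. With entropy regularization, Grill et al. [12] obtain $\widetilde O(\eta^{-4})$, and Dam [6] lowers the exponent for backups with a higher-order expansion. Meunier, Reisinger and Zhang [21] obtain a polynomial bound that is also free of $|A|$, under a condition tying the discount factor to the temperature. These results rely on explicit discounting and involve no population. Without discounting, Poisson equations can be solved by simulating couplings [8], which a black-box simulator does not provide.

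**Tools.** Our upper bound uses Bernoulli factories [18, 22], in particular Huber's linear factory [15]. Dughmi et al. [9] used factories to sample a softmax of unknown means. We combine them with the Newton form of policy iteration [23]. The idea of linearizing the soft maximum and sampling from its gradient is from [12], and our allocation of samples follows multilevel Monte Carlo [11]. The population error is controlled by the expansions of [4, 17] and the telescoping argument of [7]. The smoothness threshold $1/2$ is familiar from functionals of independent samples [16, 17]. Our main lower bound uses broadcasting on trees [3, 10].

### 1.2 The gap addressed by this paper

To our knowledge, no bound free of $|S|$ and $|A|$ is available for the games of [1], or for a single entropy-regularized MDP under a minorization condition. The discounted methods do not transfer directly. Minorization means that the chain regenerates with a fixed probability at each step, but the simulator does not say when. The mean of a distant reward is therefore damped, while its sampling noise is not. We determine what this costs.

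### 1.3 Main results and contributions

Theorem 2.5 collects the following results.

1. *Dimension-free learning.* For $\alpha\ge1/2$, the equilibrium can be learned with $\eta^{-2}\log^2(1/\eta)(\log\log(1/\eta))^{O(1)}$ calls throughout the contraction regime of [1] (Theorem 5.3).
2. *The cost of hidden regeneration.* Every learner needs at least $c\,\eta^{-2}\log^2(1/\eta)/(\log\log(1/\eta))^2$ calls, even if it knows the minorizing measure (Theorem 6.2). If regenerations are reported, the rate for $\alpha\ge1/2$ is $\Theta(\eta^{-2})$.
3. *The role of smoothness.* For $0<\alpha<1/2$ the rate is $\Theta(\eta^{-1/\alpha})$. Under the assumptions of [1] alone, the dependence on $|S|$ cannot be removed (Theorem 6.3). It can be made linear, with no dependence on $|A|$ (Corollary 5.4).

### 1.4 Organization

Section 2 gives the model and the main theorem. Section 3 collects facts about bounded unbiased estimators, with proofs in Appendix A. Section 4 treats a fixed population and Section 5 the game. Section 6 proves the lower bounds, and Section 7 concludes.

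**Notation.** $\Delta(E)$ is the set of probability vectors on a finite set $E$, $e_y$ is the point mass at $y$, and $\operatorname{sp}(f)=\max f-\min f$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on the parameters fixed in Section 2.1, never on $|S|$, $|A|$ or $\eta$.

## 2. The Mean-Field Game and the Learning Problem

### 2.1 Model and assumptions

A model consists of finite sets $S$ and $A$, a state $x_0\in S$, a kernel $P(\cdot\mid x,a,m)$ and a reward $r(x,a,m)$, where $m\in\Delta(S)$. We fix $\varepsilon\in(0,1)$, $\alpha\in[0,1]$, constants $K_1,L_1,M>0$ and a temperature $\delta>0$ such that
$$\gamma:=1-\varepsilon+K_1+\frac{K_1L_1(\varepsilon+K_1)}{\varepsilon^2\delta}<1. \tag{2.1}$$

**Assumption 2.1 (The conditions of [1]).** There is a measure $\nu$ on $S$ of mass $\varepsilon$ with $P(\cdot\mid x,a,m)\ge\nu$ for all $x,a,m$. Moreover,
$$\|P(\cdot\mid x,a,m)-P(\cdot\mid x',a',m')\|_1\le K_1\big(\mathbf 1_{x\ne x'}+2\cdot\mathbf 1_{a\ne a'}+\|m-m'\|_1\big),$$
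$$|r(x,a,m)-r(x',a',m')|\le L_1\big(\mathbf 1_{x\ne x'}+\mathbf 1_{a\ne a'}+\|m-m'\|_1\big).$$

Call a map $\Phi$ from $\Delta(S)$ to a normed space *$(\ell,\ell')$-smooth* if it is continuously differentiable up to the boundary and, for all vectors $u$ with zero sum,
$$\|D\Phi(m)u\|\le\ell\|u\|_1,\qquad\|D\Phi(m)u-D\Phi(m')u\|\le \ell'\|m-m'\|_1^\alpha\|u\|_1 .$$

**Assumption 2.2 (Smoothness).** For all $(x,a)$, the map $m\mapsto r(x,a,m)$ is $(L_1,M)$-smooth, and $m\mapsto P(\cdot\mid x,a,m)$ is $(K_1,M)$-smooth in the $\ell^1$-norm.

Given Assumption 2.1, this holds with $\alpha=1$ whenever $r$ and $P$ are affine in $m$. Examples are pairwise interactions and the routing game of [1].

For $V\in\mathbb R^S$ and a population $m$, put $PV(x,a)=\sum_yP(y\mid x,a,m)V(y)$ and $Q=r+PV$. Define
$$T_mV(x)=\delta\log\Big(\frac1{|A|}\sum_ae^{Q(x,a)/\delta}\Big),\qquad\pi_V(a\mid x)=\frac{e^{Q(x,a)/\delta}}{\sum_be^{Q(x,b)/\delta}} .$$
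We use the following results of [1], written here for value functions.

**Proposition 2.3** ([1, Theorem 3.5, Lemmas 3.12 and 4.10, Theorem 4.14, Corollary 4.16]). *Let Assumption 2.1 hold.*

1. *$T_m$ is a span contraction with modulus $1-\varepsilon$. There is a unique $V_m$ with $V_m(x_0)=0$ and $T_mV_m-V_m$ constant, and $\operatorname{sp}(V_m)\le2L_1/\varepsilon$. The soft-optimal policy is $\pi_m:=\pi_{V_m}$.*
2. *For all $V,W,x$, we have $\|\pi_V(\cdot\mid x)-\pi_W(\cdot\mid x)\|_1\le\operatorname{sp}(V-W)/(2\delta)$.*
3. *The map $\mathcal F(m)=\sum_{x,a}m(x)\pi_m(a\mid x)P(\cdot\mid x,a,m)$ is a $\gamma$-contraction in $\ell^1$. Its fixed point $m^*$ and the policy $\pi^*=\pi_{m^*}$ form a mean-field equilibrium.*

Parts 1 and 2 give
$$\max_x\|\pi_V(\cdot\mid x)-\pi_m(\cdot\mid x)\|_1\le\frac{\operatorname{sp}(T_mV-V)}{2\varepsilon\delta}. \tag{2.2}$$

### 2.2 Learners and the minimax cost

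As in [1], a simulator call at $(x,a,m)$ returns $r(x,a,m)$ and a fresh sample $Y\sim P(\cdot\mid x,a,m)$. For comparison, a *marked* simulator also returns a bit. With probability $\varepsilon$ the bit is $1$ and $Y\sim\nu/\varepsilon$. Otherwise it is $0$ and $Y\sim(P(\cdot\mid x,a,m)-\nu)/(1-\varepsilon)$. A discounted problem is of the marked kind, since there the learner can draw the regenerations itself.

**Definition 2.4.** A learner knows $S,A,x_0$ and the parameters, makes randomized adaptive calls, and returns $\widehat m\in\Delta(S)$ and $\widehat\pi\in\Delta(A)$. It is *$\eta$-accurate* if, for every model satisfying Assumptions 2.1 and 2.2 and all $X\subseteq S$ and $B\subseteq A$,
$$\mathbb E|\widehat m(X)-m^*(X)|\le\eta,\qquad\mathbb E|\widehat\pi(B)-\pi^*(B\mid x_0)|\le\eta .$$
Let $\mathcal N(\eta)$ be the infimum, over $\eta$-accurate learners, of the worst-case expected number of calls. The worst case is over models of all sizes.

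We measure accuracy on each fixed set because $\ell^1$ accuracy cannot be dimension-free, even for independent samples from a distribution.

**Theorem 2.5 (Minimax rates).** *The following hold for all sufficiently small $\eta$.*

1. *If $\alpha\ge1/2$, then*
$$c\,\frac{\log^2(1/\eta)}{\eta^2}\Big(\log\log\frac1\eta\Big)^{-2}\le\mathcal N(\eta)\le C\,\frac{\log^2(1/\eta)}{\eta^2}\Big(\log\log\frac1\eta\Big)^{C}.$$
2. *If $0<\alpha<1/2$, then $c\,\eta^{-1/\alpha}\le\mathcal N(\eta)\le C\eta^{-1/\alpha}$.*
3. *If $\alpha=0$, then $\mathcal N(\eta)=\infty$.*
4. *With a marked simulator and $\alpha>0$, the minimax cost is $\Theta(\eta^{-\max(2,1/\alpha)})$.*

The upper bounds follow from Theorem 5.3, and the lower bounds from Theorems 6.2 and 6.3.

## 3. Bounded Unbiased Estimators

We never tabulate a value function. Instead we represent it by a procedure.

An *$s$-estimator* of a function $f$ is a randomized procedure that, on input $z$, stops almost surely and returns a number in $[-s,s]$ with mean $f(z)$. We call $s$ its *scale*. A *sampler* of a policy returns, on input $x$, an action with exactly the prescribed law. The *cost* of a procedure is a bound on its expected number of simulator calls, uniform in the input and the model. Each use of a procedure has fresh randomness, so costs of nested procedures compose by Wald's identity.

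Independent estimators can be added or multiplied, and their scales then add or multiply. Evaluating an $s$-estimator at a sampled input gives an $s$-estimator of the corresponding average.

Power series can also be applied. Let $\varphi(z)=\sum_j\varphi_jz^j$ and $\bar\varphi(s)=\sum_j|\varphi_j|s^j<\infty$. Draw $j$ with probability $|\varphi_j|s^j/\bar\varphi(s)$, take $j$ independent estimates $\widehat f_i$ of scale $s$, and return $\operatorname{sign}(\varphi_j)\bar\varphi(s)\prod_i(\widehat f_i/s)$. This is a $\bar\varphi(s)$-estimator of $\varphi\circ f$, and it uses $s\bar\varphi'(s)/\bar\varphi(s)$ estimates on average.

**Lemma 3.1 (Reducing the scale).** *Suppose $f$ has an $s'$-estimator of cost $d$, and $\|f\|_\infty\le s/2$ for a known $s<s'$. Then $f$ has an $s$-estimator of cost $O((s'/s)^2d)$.*

**Lemma 3.2 (Small exponential tilts).** *Suppose $\pi\in\Delta(A)$ has a sampler and $g\in\mathbb R^A$ has an $s$-estimator, both of cost $d$, with $s\le1/20$. Put $Z=\sum_a\pi(a)e^{g(a)}$. Then:*

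1. *$\Psi=\log Z-\sum_a\pi(a)g(a)$ has a $2s^2$-estimator of cost $O(d)$.*
2. *$\pi e^g/Z=(1-3s)\pi+3s\,\tau$ for some $\tau\in\Delta(A)$ that has a sampler of cost $O(d)$.*

The implied constants in both lemmas are absolute.

**Corollary 3.3 (One Bellman step).** *If $\|r\|_\infty=O(1)$ and $V$ has an $O(1)$-estimator of cost $O(1)$, then so does $T_mV$, and $\pi_V$ has a sampler of cost $O(1)$.*

The proofs are given in Appendix A.

## 4. The Soft Best Response at a Fixed Population

We write the soft best response, up to a small error, as a mixture in which expensive components have small weights. For $\eta\le1/100$, put
$$\Lambda(\eta)=C_0\log(1/\eta)\,\big(\log\log(1/\eta)\big)^{C_0},$$
where $C_0$ is a large constant. For a marked simulator, put $\Lambda(\eta)=C_0$.

**Proposition 4.1 (Layered best response).** *Let Assumption 2.1 hold and let $\eta\le1/100$. There are finitely many numbers $b_j>0$ and $d_j\ge1$, depending only on $\eta$ and the parameters, such that $\sum_jb_j=1$ and*
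$$\sum_jb_jd_j^{1/2}\le\Lambda(\eta),\qquad\sum_jb_jd_j^{1/3}\le C,\qquad\sum_jd_j\le\frac{\Lambda(\eta)^2}{\eta^{2}}. \tag{4.1}$$
*For every $m$ there are policies $\tau_j$, with samplers of cost $O(d_j)$, such that*
$$\max_x\Big\|\sum_jb_j\tau_j(\cdot\mid x)-\pi_m(\cdot\mid x)\Big\|_1\le C\eta. \tag{4.2}$$

*Proof.* Fix $m$ and write $T=T_m$. After subtracting one observed reward and dividing by $\delta$, we may assume $\delta=1$ and $\|r\|_\infty=O(1)$.

*Step 1 (schedule).* Let $t_0$ be a small constant, let $t_{k+1}=t_k^{3/2}$, and let $n$ be the first index with $t_n\le\eta$. Put $H=\lceil\varepsilon^{-1}\log(1/\eta)\rceil$. Call step $k$ *short* if $t_k>H^{-8}$ and *long* otherwise, and set
$$h_k=\lceil\varepsilon^{-1}\log(1/t_k)\rceil\ \text{ for a short step},\qquad h_k=H\ \text{ for a long step}.$$
If $t_0$ is small enough, then $h_k\le t_k^{-1/8}$ for all $k$. Also $h_k\le H$ for $k<n$. The short steps come first, and their number $J$ satisfies $(3/2)^J=O(\log H)$.

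*Step 2 (recursion).* We construct functions $V_k$ and $f_k$. Write $\pi_k=\pi_{V_k}$, let $K_k$ be the state kernel under $\pi_k$, and let $R_k=TV_k-V_k$. We maintain a $t_k$-estimator of $f_k$, a sampler of $\pi_k$, and a number $d_k$ with
$$\operatorname{cost}(f_k)+h_k\big(1+\operatorname{cost}(\pi_k)\big)\le d_k. \tag{4.3}$$

Obtain $V_0$ by applying $T$ to $0$ a constant number of times, so that $\operatorname{sp}(R_0)\le t_0/2$. Put $f_0=R_0-R_0(x_0)$. By Corollary 3.3 and Lemma 3.1, we can take $d_0=O(1)$.

Given $V_k$ and $f_k$, put
$$U_k=\sum_{i=0}^{h_k-1}K_k^if_k,\qquad V_{k+1}=V_k+U_k .$$
To estimate $U_k$, choose $i$ uniformly, simulate $i$ steps of $K_k$, estimate $f_k$ at the endpoint, and multiply by $h_k$. Thus $PU_k$ has an $h_kt_k$-estimator of cost $2d_k$, and $h_kt_k\le t_k^{7/8}\le1/20$.

Apply Lemma 3.2 at each state $x$, with $\pi=\pi_k(\cdot\mid x)$ and $g=PU_k(x,\cdot)$. This gives
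$$TV_{k+1}=TV_k+K_kU_k+\Psi_k,\qquad\pi_{k+1}=(1-w_k)\pi_k+w_k\tau_k,\qquad w_k=3h_kt_k. \tag{4.4}$$
The function $\Psi_k$ has an estimator of scale $2t_k^{7/4}\le t_{k+1}/2$. This estimator and the samplers of $\tau_k$ and $\pi_{k+1}$ all have cost $O(d_k)$. Now define
$$f_{k+1}=\begin{cases}\Psi_k+K_k^{h_k}f_k-(K_k^{h_k}f_k)(x_0)&\text{after a short step},\\ \Psi_k&\text{after a long step}.\end{cases}$$

The additional term in a short step has a $2t_k$-estimator of cost $2d_k$. By minorization, its absolute value is at most $2t_k(1-\varepsilon)^{h_k}\le2t_k^2\le t_{k+1}/4$. Lemma 3.1 gives it a $(t_{k+1}/2)$-estimator of cost $O(d_k/t_k)$.

In both cases $f_{k+1}$ has a $t_{k+1}$-estimator. Since $h_{k+1}\le t_k^{-1/4}$, condition (4.3) persists with
$$d_{k+1}=C_1d_kt_k^{-1}\ \text{ after a short step},\qquad d_{k+1}=C_1d_kt_k^{-1/4}\ \text{ after a long step}, \tag{4.5}$$
where $C_1\ge4$ does not depend on $t_0$.

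*Step 3 (accuracy).* Since $K_kU_k-U_k=K_k^{h_k}f_k-f_k$, equation (4.4) gives
$$R_{k+1}=R_k-f_k+K_k^{h_k}f_k+\Psi_k .$$
The function $R_k-f_k$ is constant at $k=0$. A short step adds a constant to it, and a long step adds $K_k^Hf_k$. Therefore
$$\operatorname{sp}(R_n)\le2t_n+2(1-\varepsilon)^H\sum_kt_k\le C\eta .$$
Put $\tau_{-1}=\pi_0$ and $d_{-1}=d_0$. Unrolling (4.4) gives $\pi_n=\sum_{j=-1}^{n-1}b_j\tau_j$, with deterministic weights satisfying $b_j\le w_j$ for $j\ge0$. Now (4.2) follows from (2.2).

*Step 4 (costs).* Put $v_k=t_k^2d_k$. By (4.5), a short step multiplies $v_k$ by $C_1$. A long step multiplies it by $C_1t_k^{3/4}$, which is at most $1/4$ if $t_0$ is small. Hence
$$\sum_kv_k^{1/2}=O(C_1^{J/2})\le C(\log H)^C .$$
The first and third bounds in (4.1) follow, because $b_kd_k^{1/2}\le3Hv_k^{1/2}$ and $d_k\le v_k\eta^{-2}$ for $0\le k<n$. For the second bound,
$$b_kd_k^{1/3}\le3\,t_k^{7/8-2/3}(C_1^kv_0)^{1/3},$$
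and this is summable because $t_k$ decays doubly exponentially.

*Step 5 (marked simulator).* By rejecting marked transitions, we can sample $\widetilde K_k=(K_k-\nu)/(1-\varepsilon)$. At every step take
$$h_k=1/\varepsilon,\qquad U_k=\sum_{i\ge0}(1-\varepsilon)^i\widetilde K_k^if_k,\qquad f_{k+1}=\Psi_k .$$
Choosing $i$ geometrically gives an $h_kt_k$-estimator of $U_k$ of cost $O(d_k)$. The function $K_kU_k-U_k+f_k$ is constant, so $R_k-f_k$ stays constant. The second rule in (4.5) now applies at every step. Thus $\sum_kv_k^{1/2}=O(1)$, and (4.1) holds with $\Lambda=C_0$. ∎

## 5. Learning the Mean-Field Equilibrium

In Sections 5.1 and 5.2, Assumptions 2.1 and 2.2 hold with $\alpha>0$. The simplex has diameter at most $2$, so a larger Hölder exponent implies a smaller one after a change of $M$. We may therefore assume $\alpha\le1/2$.

### 5.1 Smoothness and sampling error

On a large state space an empirical population is far from its mean in $\ell^1$, so the contraction property cannot be applied to it directly. We apply it to derivatives instead.

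**Lemma 5.1.** *The maps $m\mapsto\pi_m(\cdot\mid x)$ and $\mathcal F$ are $(C,C)$-smooth in the $\ell^1$-norm.*

*Proof.* Let $K_m$ be the state kernel under $\pi_m$ at population $m$. On functions modulo constants, with the span norm, $I-K_m$ has an inverse of norm at most $1/\varepsilon$. Since $K_m$ is the derivative of $T_m$ at $V_m$, the implicit function theorem shows that $V_m$ is continuously differentiable.

Let dots denote derivatives in a zero-sum direction of unit $\ell^1$-norm. With all value functions normalized at $x_0$,
$$\dot V=(I-K_m)^{-1}\Big[\sum_a\pi_m(a\mid\cdot)\,(\dot r+\dot PV_m)(\cdot,a)\Big],\qquad\dot Q=\dot r+\dot PV_m+P\dot V,$$
$$\dot\pi(a\mid x)=\delta^{-1}\pi_m(a\mid x)\Big(\dot Q(x,a)-\sum_b\pi_m(b\mid x)\dot Q(x,b)\Big).$$
Use the supremum norm for functions, and the largest row $\ell^1$-norm for kernels and policies. Every product above is then bounded by an absolute constant times the product of the norms of its factors.

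It follows that these derivatives are $O(1)$, so $V_m$, $\pi_m$ and $K_m$ are $O(1)$-Lipschitz in $m$. So is $(I-K_m)^{-1}$, because
$$(I-K_m)^{-1}-(I-K_{m'})^{-1}=(I-K_m)^{-1}(K_m-K_{m'})(I-K_{m'})^{-1}.$$
Every factor in the formulas is therefore bounded and $\alpha$-Hölder with constant $O(1)$, and so is $\dot\pi$. The product rule gives the claim for $\mathcal F$. ∎

The next lemma is a weighted form of the martingale expansion used in [17].

**Lemma 5.2.** *Let $\Phi:\Delta(S)\to\mathbb R$ be $(\ell,\ell')$-smooth. Let $Y_i\sim\mu_i$ be finitely many independent states, and let $\omega_i\ge0$ sum to one. Then*
$$\mathbb E\Big|\Phi\Big(\sum_i\omega_ie_{Y_i}\Big)-\Phi\Big(\sum_i\omega_i\mu_i\Big)\Big|\le2\ell\Big(\sum_i\omega_i^2\Big)^{1/2}+4\ell'\sum_i\omega_i^{1+\alpha}.$$

*Proof.* Put $m^{i}=\sum_{j\le i}\omega_je_{Y_j}+\sum_{j>i}\omega_j\mu_j$. The increment $\Phi(m^i)-\Phi(m^{i-1})$ equals $\omega_iD\Phi(m^{i-1})(e_{Y_i}-\mu_i)$ up to an error of at most $\ell'(2\omega_i)^{1+\alpha}$. The linear terms are martingale differences bounded by $2\ell\omega_i$. Sum over $i$ and use their orthogonality. ∎

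### 5.2 The algorithm and its error

**Algorithm 1 (Layered mean-field iteration).** Put $\vartheta=(1+\gamma)/2$, $\eta_k=\vartheta^k/100$ and $m_0=e_{x_0}$. For $k=0,\dots,n$:

1. Take $b_j,d_j,\tau_j$ from Proposition 4.1 at population $m_k$ and tolerance $\eta_k$. Set
$$N_j=\Big\lceil\Lambda(\eta_k)\,\eta_k^{-2}\,b_jd_j^{-1/2}+\eta_k^{-1/\alpha}\,b_jd_j^{-1/(1+\alpha)}\Big\rceil .$$
2. If $k<n$, draw for each $j$ a batch of $N_j$ independent triples $x\sim m_k$, $a\sim\tau_j(\cdot\mid x)$, $y\sim P(\cdot\mid x,a,m_k)$. Let $m_{k+1}$ give weight $b_j/N_j$ to each $y$ in batch $j$.
3. If $k=n$, draw for each $j$ a batch of $N_j$ independent actions from $\tau_j(\cdot\mid x_0)$. Let $\widehat\pi$ give each of them weight $b_j/N_j$. Return $\widehat m=m_n$ and $\widehat\pi$.

**Theorem 5.3 (Upper bound).** *For every sufficiently small $\eta$ there is an $n$ for which Algorithm 1 is $\eta$-accurate and has cost $O\big(\Lambda(\eta)^2\eta^{-2}+\eta^{-1/\alpha}\big)$.*

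*Proof.* *Step 1 (one round).* By (4.1) and $\alpha/(1+\alpha)\le1/3$, the sample weights $\omega_i$ in round $k$ satisfy
$$\sum_i\omega_i^2=\sum_j\frac{b_j^2}{N_j}\le\eta_k^2,\qquad\sum_i\omega_i^{1+\alpha}\le\eta_k\sum_jb_jd_j^{\alpha/(1+\alpha)}\le C\eta_k. \tag{5.1}$$
For the same reasons, the cost of the round is
$$O\Big(\sum_jN_jd_j\Big)=O\big(\Lambda(\eta_k)^2\eta_k^{-2}+\eta_k^{-1/\alpha}\big). \tag{5.2}$$
By (4.2), the conditional mean of $m_{k+1}$ given $m_k$ is within $C\eta_k$ of $\mathcal F(m_k)$ in $\ell^1$.

*Step 2 (derivatives of the iterates).* Let $\Phi(m)$ be either $m(X)$ or $\pi_m(B\mid x_0)$, and put $\Phi_t=\Phi\circ\mathcal F^t$. Proposition 2.3 gives $\|D\mathcal F\|\le\gamma$. By Lemma 5.1 and the chain rule, $\Phi_t$ is $(C\gamma^t,M_t)$-smooth, where
$$M_{t+1}\le\gamma^{1+\alpha}M_t+C\gamma^t .$$
Since $\gamma^\alpha<1$, it follows that $M_t\le C\gamma^t$.

*Step 3 (propagation).* Apply Lemma 5.2 conditionally on $m_k$. With Steps 1 and 2, it gives
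$$\mathbb E\big|\Phi_t(m_{k+1})-\Phi_t(\mathcal F(m_k))\big|\le C\gamma^t\eta_k .$$
Now use the identity
$$\Phi(m_n)-\Phi(\mathcal F^n(m_0))=\sum_{k=0}^{n-1}\big[\Phi_{n-1-k}(m_{k+1})-\Phi_{n-1-k}(\mathcal F(m_k))\big]$$
and the bound $\|\mathcal F^n(m_0)-m^*\|_1\le2\gamma^n$. Since $\gamma<\vartheta$, we obtain $\mathbb E|\Phi(m_n)-\Phi(m^*)|\le C\eta_n$. By (4.2) and (5.1), we also have $\mathbb E|\widehat\pi(B)-\pi_{m_n}(B\mid x_0)|\le C\eta_n$.

Take the first $n$ for which these error bounds add up to at most $\eta$. The costs (5.2) grow geometrically in $k$, so their sum is of the order of the last one. ∎

### 5.3 The Lipschitz case

**Corollary 5.4.** *Under Assumption 2.1 alone, one can achieve $\mathbb E\|\widehat m-m^*\|_1\le\eta$ at cost $O(|S|\Lambda(\eta)^2\eta^{-2})$, for any number of actions.*

*Proof.* Run Algorithm 1 with $N_j=\lceil|S|\Lambda(\eta_k)\eta_k^{-2}b_jd_j^{-1/2}\rceil$. By Cauchy–Schwarz, the expected $\ell^1$-distance of $m_{k+1}$ from its conditional mean is at most $(|S|\sum_i\omega_i^2)^{1/2}\le\eta_k$. Hence
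$$\mathbb E\|m_{k+1}-m^*\|_1\le\gamma\,\mathbb E\|m_k-m^*\|_1+C\eta_k,$$
and we conclude as before. ∎

## 6. Lower Bounds

### 6.1 Hidden regeneration

We construct a model in which one action shifts the mean of each of the next $H$ rewards by an amount of order $\beta$. Its advantage is then of order $H\beta$, yet each call carries only $O(\beta^2)$ information. The difficulty is that an adaptive learner might search for states that remember the action unusually well. The following lemma rules this out. It is the standard fact that external fields reduce correlations on a tree [3], and we include the proof.

**Lemma 6.1.** *Put spins $\pm1$ on a finite rooted tree. The root has spin $\sigma$. Given a parent spin $\xi$, its children are drawn independently, with mean $\theta_e\xi$ across edge $e$, where $0\le\theta_e<1$. Fix a leaf $v$ and condition on the spins of any set of other leaves. Then the conditional means of the spin at $v$ under $\sigma=1$ and $\sigma=-1$ differ by at most $2\prod_e\theta_e$, where the product is over the path to $v$.*

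*Proof.* After conditioning, the spins on the path still form a Markov chain. Write $\theta_e=\tanh J_e$. Given its parent $\xi$, the spin below $e$ has mean $\tanh(J_e\xi+b_e)$. Here $b_e$ is half the log-likelihood ratio of the revealed leaves below that spin, so it depends on neither $\xi$ nor $\sigma$. This mean is affine in $\xi\in\{\pm1\}$, with slope
$$\frac{\tanh(b_e+J_e)-\tanh(b_e-J_e)}2=\frac{\sinh2J_e}{\cosh2b_e+\cosh2J_e}\in[0,\theta_e].$$
The slopes multiply along the path. ∎

**Theorem 6.2.** *For every $\alpha$ and all sufficiently small $\eta$,*
$$\mathcal N(\eta)\ge\frac c{\eta^2}\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^2 .$$
*This holds already for two-action models that do not depend on the population, have $m^*(x_0)>0$, and share a known minorizing measure. With a marked simulator, the minimax cost is at least $c\eta^{-2}$.*

*Proof.* *Step 1 (the models).* Put $\kappa=\min(1-\varepsilon,K_1/2)$. Take integers $H\ge2$ and $q\ge1$, and set
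$$\lambda=\kappa/H,\qquad\zeta=1/(2H),\qquad0<\beta\le\lambda^H .$$
Let $A=\{0,1\}$ and $S=\{x_0\}\cup S'$, with $|S'|=2^Hq$. The unknowns are a sign $\sigma$ and a bijection from $S'$ to $\{\pm1\}^H\times\{1,\dots,q\}$. The bijection gives each state of $S'$ a *register* $z$ and an *index*. The reward is $L_1z_1/2$ on $S'$ and $0$ at $x_0$.

From every state-action pair, the chain moves to $x_0$ with probability $\zeta$. Otherwise it moves to a state of $S'$ with a uniform index and independent register bits $z_i'$, whose means are as follows.

| Current pair | Mean of $z'_i$ |
|---|---|
| register $z$, either action | $\lambda z_{i+1}$ for $i<H$, and $0$ for $i=H$ |
| $(x_0,0)$ | $0$ |
| $(x_0,1)$ | $\sigma\beta\lambda^{1-i}$ |

All these means lie in $[-\lambda,\lambda]$, and $(1-\lambda)^H\ge1-\kappa$. Hence every row of $P$ dominates $(1-\kappa)\mu$, where $\mu=\zeta e_{x_0}+(1-\zeta)\operatorname{Unif}(S')$. Any two rows are therefore within $2\kappa\le K_1$ in $\ell^1$. Both assumptions hold, with $\nu=\varepsilon\mu$.

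Direct substitution shows that, up to an additive constant, the value function on $S'$ is $\frac{L_1}2\sum_{i}((1-\zeta)\lambda)^{i-1}z_i$. Consequently,
$$Q(x_0,1)-Q(x_0,0)=\frac{\sigma\beta L_1}2\sum_{i=1}^H(1-\zeta)^i .$$
We have $(1-\zeta)^H\ge1/2$ and $H\beta\le1$. It follows that
$$\sigma\big(\pi^*(1\mid x_0)-\tfrac12\big)\ge c_0H\beta, \tag{6.1}$$
where $c_0>0$ depends only on $L_1/\delta$.

Let $H$ be the largest integer with $(\kappa/H)^H\ge10\eta/c_0$, so that $H\ge c\log(1/\eta)/\log\log(1/\eta)$. Set
$$\beta=\frac{10\eta}{c_0H},\qquad n=\lfloor0.1\,\beta^{-2}\rfloor,\qquad q=200n^2 .$$
Suppose an $\eta$-accurate learner has cost at most $n/10$. By (6.1) and Markov's inequality, it identifies $\sigma$ within $n$ calls with probability at least $0.8$. We show that this is impossible when $\sigma$ and the bijection are uniformly random.

*Step 2 (an experiment without collisions).* In the following ideal experiment, the elements of $S'$ serve only as names.

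- Each transition that does not go to $x_0$ creates a new vertex. Its register is drawn from the table, and its name is uniform among the unused names.
- A call at an unused name first creates a vertex with that name and a uniform register.

Give each vertex an independent uniform index. By exposing the random bijection only when it is needed, we can couple the real and ideal experiments until two vertices receive the same index. At most $2n$ vertices are created, so this happens with probability at most $2n^2/q=0.01$.

In the ideal experiment we reveal $z_1(v)$ as soon as $v$ is created. This can only help the learner.

*Step 3 (information per call).* The register bits form a forest of spins. If $v$ was generated from a vertex $u$, then for $i<H$ the bit $z_i(v)$ has parent $z_{i+1}(u)$, with edge parameter $\lambda$. If $v$ was generated from $(x_0,1)$, then $z_i(v)$ has parent $\sigma$, with edge parameter $\beta\lambda^{1-i}$. All other bits are independent uniform roots. The revealed bits $z_1(v)$ are leaves.

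The learner's choices, the names and the returns to $x_0$ contribute likelihood factors that involve neither $\sigma$ nor the hidden bits. So, given the history and $\sigma$, the bits have the law of this forest conditioned on the revealed leaves.

Consider a newly revealed bit. If its line of ancestors does not reach $\sigma$, its conditional law does not depend on $\sigma$. Otherwise the line has $t\le H$ edges, and the product of their parameters is $\beta\lambda^{1-t}\lambda^{t-1}=\beta$. By Lemma 6.1, the two conditional probabilities that the bit equals $1$ differ by at most $\beta$. Both lie in $[1/4,3/4]$, so their Kullback–Leibler divergence is at most $6\beta^2$.

Each call reveals at most one such bit. By the chain rule, the divergence between the two laws of the history is at most $6n\beta^2\le0.6$. By Pinsker's inequality, the learner identifies $\sigma$ in the real experiment with probability at most
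$$\tfrac12\big(1+\sqrt{0.3}\big)+0.01<0.8 .$$
This is a contradiction. Hence $\mathcal N(\eta)\ge n/10\ge cH^2\eta^{-2}$.

*Step 4 (marked simulator).* Take $H=2$, $q=1$, $\beta=5\eta/c_0$ and a known bijection. Only calls at $(x_0,1)$ depend on $\sigma$, and each has divergence $O(\beta^2)$, including its mark. The same testing argument gives the bound $c\eta^{-2}$. ∎

### 6.2 Rough dependence on the population

**Theorem 6.3.** *For all sufficiently small $\eta$, we have $\mathcal N(\eta)\ge c\eta^{-1/\alpha}$ if $\alpha>0$, and $\mathcal N(\eta)=\infty$ if $\alpha=0$. The same bounds hold with a marked simulator.*

*Proof.* *Step 1 (the models).* Take an integer $q\ge4$, and let $A=\{0,1\}$ and $|S|=200q^2$. Let $U$ be a uniformly random $q$-subset of $S$, and let every row of $P$ be the uniform law $p_U$ on $U$. Then $m^*=p_U$. With $\nu=\varepsilon p_U$, marks carry no information.

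Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$G(m)=\frac1q\sum_{y\in U}\psi\big(q\,m(y)\big).$$
Model 0 has zero reward. Model 1 has reward $r(x,a,m)=c_1a\,q^{-\alpha}\psi(G(m))$.

The partial derivatives of $G$ are bounded by $C$. Between $m$ and $m'$ they change by at most
$$C\min\big(1,q\|m-m'\|_1\big)\le Cq^\alpha\|m-m'\|_1^\alpha .$$
Both models therefore satisfy the assumptions if $c_1$ is a small constant. Since $G(p_U)=1$, their values of $\pi^*(1\mid x_0)$ differ by at least $c_2q^{-\alpha}$.

*Step 2 (the reward stays hidden).* Run a learner on Model 0 for at most $n=\lfloor q/4\rfloor$ calls. Before any call, let $O$ be the set of states returned so far, and let $m$ be the population about to be queried. Since $\psi\le1$ and $\psi(t)\le2t$ for $t\ge0$,
$$G(m)\le\tfrac14+2\,m(U\setminus O).$$
Given the history, $U\setminus O$ is a uniform subset of $S\setminus O$ of size $q-|O|$. So the conditional mean of $m(U\setminus O)$ is at most $q/|S|$. By Markov's inequality and a union bound, some call has $G(m)>1/2$ with probability at most $8nq/|S|\le0.01$. Outside this event, the two models give identical answers.

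*Step 3 (conclusion).* Suppose that $c_2q^{-\alpha}\ge20\eta$ and that an $\eta$-accurate learner has cost at most $n/10$. In Model 0, with probability at least $0.8$, it stops within $n$ calls with $|\widehat\pi(1)-1/2|<10\eta$. By Step 2, it does the same in Model 1 with probability at least $0.79$. On that event its error exceeds $10\eta$, which contradicts $\eta$-accuracy.

If $\alpha>0$, take $q$ of order $\eta^{-1/\alpha}$. If $\alpha=0$ and $\eta\le c_2/20$, then $q$ may be arbitrarily large. ∎

**Remark 6.4 (A single MDP).** Neither Proposition 4.1 nor Theorem 6.2 uses (2.1). For a model that does not depend on the population, the last round of Algorithm 1 suffices to learn the policy at $x_0$. Thus the bounds in part 1 of Theorem 2.5 hold for this planning problem at every fixed temperature.

## 7. Conclusion

For smooth interactions, the equilibrium of [1] can be learned at a cost that does not depend on the numbers of states and actions. The exponent of $1/\eta$ is $\max(2,1/\alpha)$. When $\alpha\ge1/2$, there is also a squared logarithm. Knowing the minorizing measure does not remove it, whereas observing the regenerations does.

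Our bounds leave two things undetermined. One is the power of $\log\log(1/\eta)$. The other is the dependence on $\varepsilon$ and $\delta$, which we have not optimized. Some exponential dependence on $L_1/\delta$ is unavoidable in a bound free of $|A|$: if one of $e^{L_1/\delta}$ actions has reward $L_1$ and the others have reward zero, the learner must find that action.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

We use Huber's theorem [15, Theorem 1]: for known $k>1$ and $\rho>0$, independent coins of unknown bias $p\le(1-\rho)/k$ can be turned into one coin of bias $kp$, using at most $9.5k/\rho$ flips on average.

Fix an input and let $\theta$ be the value of $f$ there. One estimate yields a coin of bias $(s'+\theta)/(2s')$. Apply the theorem with $k=2s'/(s'+s)$ and $\rho=s/(2(s'+s))$, and take the complement. This gives a coin of bias $(s-\theta)/(s'+s)$.

Apply the theorem to this coin with $k=(s'+s)/(2s)$ and $\rho=1/4$. The result is a bit $\xi$ with mean $(s-\theta)/(2s)$. Return $s(1-2\xi)$, which has mean $\theta$. Each of the two stages uses $O(s'/s)$ flips of its input coin. ∎

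### A.2 Proof of Lemma 3.2

By the power-series rule, both $e^{g}-1$ and $u=Z-1$ have estimators of scale $s_1=e^s-1\le1.03s$. Write
$$\Psi=\sum_a\pi(a)\big(e^{g(a)}-1-g(a)\big)+\big(\log(1+u)-u\big).$$
The same rule gives an estimator of $\Psi$ of scale
$$(e^s-1-s)+\big(-\log(1-s_1)-s_1\big)\le2s^2 .$$

Next, the function
$$\chi(a)=\frac{e^{g(a)}}Z-1=\frac{(e^{g(a)}-1)-u}{1+u}$$
has an estimator $\widehat\chi$ of scale $2s_1/(1-s_1)\le3s$. Since $\sum_a\pi(a)\chi(a)=0$, the vector $\tau=\pi\,(1+\chi/(3s))$ is a probability vector, and it satisfies the stated identity. To sample it, draw $a\sim\pi$ and accept with probability $\frac12\big(1+\widehat\chi(a)/(3s)\big)$. Each trial succeeds with probability $1/2$.

Each series used here needs at most three estimates on average, so all costs are $O(d)$. ∎

### A.3 Proof of Corollary 3.3

At each state, $g=(r+PV)/\delta$ has an $O(1)$-estimator of cost $O(1)$. Choose a constant integer $k$ so that $g/k$ has scale at most $1/20$. Starting from the uniform law on $A$, apply Lemma 3.2 to $g/k$ a total of $k$ times. The final law is $\pi_V$. Each logarithmic normalizer $\log Z=\Psi+\sum_a\pi(a)g(a)/k$ has an $O(1)$-estimator of cost $O(1)$, and the sum of these normalizers is $T_mV/\delta$. ∎
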